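# Global linear convergence and worst-case complexity of Goldstein descent methods for generically tilted semialgebraic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods that achieve a fixed fraction of the best Goldstein decrease are analysed for locally Lipschitz, possibly nonconvex functions that are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. For almost every linear tilt of such a function, the iterates converge R-linearly to a Clarke critical point from every starting point whose level set is bounded. No regularity or growth condition is assumed. The proof rests on a gradient inequality that holds throughout a ball. If the gradient is Hölder continuous with exponent $\beta$, where $\beta=0$ stands for bounded subgradients, the proportion of tilts in a given cube for which the constant of this inequality exceeds $\lambda$ is $O(\lambda^{-(1+\beta)})$. Consequently, when $\beta>0$ and the level set lies in a known ball, an $\epsilon$-critical point of the *untilted* function can be found in $O(\epsilon^{-1/(1+\beta)}|\log\epsilon|^4)$ evaluations, whereas adaptive regularization may need almost $\epsilon^{-1/\beta}$. The exponent $1/(1+\beta)$ is sharp for the class of methods considered. The constants depend on the dimension and on the definable family containing the function, and are not explicit.

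**Keywords:** nonconvex optimization; Hölder continuous gradients; Goldstein subdifferential; linear convergence; complexity analysis

## 1. Introduction

Functions whose gradient is Hölder continuous with exponent $\beta\in(0,1]$ should connect smooth and nonsmooth optimization, but without convexity the complexity bounds break down along the way. Cartis, Gould and Toint [2] showed that adaptive regularization finds a gradient of norm at most $\epsilon$ in $O(\epsilon^{-(1+\beta)/\beta})$ evaluations without knowing $\beta$. Zhou, Liu and Suzuki [21] proved that no first-order algorithm does better in dimension $n\ge4+3/\beta$. This exponent is unbounded as $\beta$ tends to zero. For merely Lipschitz functions, even approaching an approximately critical point can take a number of evaluations exponential in $n$ (Kornowski and Shamir [16]). General guarantees therefore concern the weaker criticality notion of Goldstein [10] (see Zhang et al. [20] and Davis et al. [6]).

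The hard instances behind these results become more intricate as $\epsilon$ decreases. Applications such as the gas pipeline models that motivate [2] are instead built from finitely many polynomials and powers, and are thus *definable*. For definable functions with locally Lipschitz gradient and bounded gradient trajectories, Josz [13] obtained an $o(\epsilon^{-1})$ bound for steepest descent. Chzhen and Schechtman [3] gave sublinear rates for the subgradient method on semialgebraic functions. The closest work to ours is that of Davis and Jiang [7], developed further by Kong and Lewis [15]. Building on the generic structure described by Drusvyatskiy, Ioffe and Lewis [9], it proves a gradient inequality and nearly linear convergence *near each local minimizer* of almost every tilt of a semialgebraic function. This leaves open what happens from an arbitrary starting point, what happens at other critical points, and how the rate deteriorates for small tilts. We address all three questions.

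The problem under study is
$$
\min_{x\in\mathbb R^n}f(x),
$$
where $f$ is locally Lipschitz with Clarke subdifferential $\partial f$ [4]. An *evaluation* at $x$ returns $f(x)$ and an arbitrary $g(x)\in\partial f(x)$. Smoothness is measured by
$$
\|g-g'\|\le L\|x-x'\|^\beta\qquad\text{for all } g\in\partial f(x),\ g'\in\partial f(x'),\tag{1}
$$
where $\beta\in[0,1]$ and $0^0=1$. The *tilt* of $f$ by $v$ is $f_v(x)\stackrel{\rm def}{=}f(x)-v^Tx$. For $f$ definable in a polynomially bounded o-minimal structure, we prove the following.

- On any ball, for almost every $v$, the distance from $f_v(x)$ to a finite set of levels is at most a constant $\mathcal K(v)$ times the best Goldstein decrease at $x$. Under (1), the distribution of $\mathcal K(v)$ has a tail bound of order $\lambda^{-(1+\beta)}$ (Theorem 3.5).
- For almost every $v$, Goldstein descent on $f_v$ converges R-linearly from every starting point with a bounded level set (Theorem 4.3).
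- If the level set lies in a known ball, a tilt of size $\epsilon$ yields an approximate critical point of $f$ itself in $O(\epsilon^{-1/(1+\beta)})$ evaluations, up to logarithms (Theorem 4.4 and Corollary 4.5). For $\beta=0$, the output is close to such a point.

The last exponent moves from $1/2$ to $1$ between the smooth and nonsmooth cases. It depends neither on $n$ nor on a Łojasiewicz exponent.

Section 2 describes the algorithms, and Section 3 proves the gradient inequality. Convergence and complexity are analysed in Section 4. Section 5 contains examples of sharpness, and Section 6 comments on the results. Two technical lemmas are proved in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, and $B(x,\rho)$ is a closed ball. Cubes are closed and parallel to the axes. We write $\operatorname{vol}$ for Lebesgue measure, and $|V|$ for the measure of $V\subset\mathbb R$. A point $x$ is *critical* for $F$ if $0\in\partial F(x)$.

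## 2. The algorithm

The algorithm is applied to a locally Lipschitz function $F$, which will be a tilted or regularized version of $f$. We denote by $p(x)\in\partial F(x)$ the subgradient obtained from an evaluation at $x$. Given a maximal radius $R>0$, let
$$
\partial_\rho F(x)\stackrel{\rm def}{=}\operatorname{conv}\bigcup_{y\in B(x,\rho)}\partial F(y),\qquad
\omega_F(x,\rho)\stackrel{\rm def}{=}\operatorname{dist}(0,\partial_\rho F(x)),
$$
and
$$
\chi_F(x)\stackrel{\rm def}{=}\sup_{0<\rho\le R}\rho\,\omega_F(x,\rho).
$$
The set $\partial_\rho F(x)$ is compact and convex. If its shortest element $p_*$ is nonzero, the *Goldstein step* $s_*=-\rho p_*/\|p_*\|$ satisfies
$$
a^Ts_*\le-\rho\,\omega_F(x,\rho)\qquad\text{for all }a\in\partial_\rho F(x).\tag{2}
$$
By the mean-value theorem, it decreases $F$ by at least $\rho\,\omega_F(x,\rho)$ [10]. Thus $\chi_F(x)$ is the best decrease that Goldstein steps guarantee. Since $\omega_F(x,\cdot)$ is nonincreasing,
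$$
\max_{\rho\in\{R,R/2,R/4,\dots\}}\rho\,\omega_F(x,\rho)\ge\tfrac12\chi_F(x).\tag{3}
$$
We use $\chi_F$ in the way the Cauchy decrease is used for smooth problems, and allow any step $s_k$ such that
$$
d_k\stackrel{\rm def}{=}F(x_k)-F(x_k+s_k)\ge\tfrac12\chi_F(x_k)-3\tau_k,\tag{4}
$$
where $\tau_k$ is an adaptive tolerance.

**Algorithm 2.1** (A class of Goldstein descent methods)

> **Step 0: Initialization.** Choose $x_0$, $R>0$, $\tau_0>0$, an accuracy $\epsilon\ge0$ and a radius $\delta\in[0,R]$. Set $k=0$.
>
> **Step 1: Test for termination.** If $\|p(x_k)\|\le\epsilon/2$, return $x_k$.
>
> **Step 2: Step calculation.** Find $s_k$ satisfying (4).
>
> **Step 3: Acceptance of the trial point.** If $d_k\ge\tau_k$, set $x_{k+1}=x_k+s_k$ and $\tau_{k+1}=\tau_k$, increase $k$ by one and go to Step 1.
>
> **Step 4: Tolerance update.** If $32\tau_k\le\delta\epsilon$, return $x_k$. Otherwise set $x_{k+1}=x_k$ and $\tau_{k+1}=\tau_k/2$, increase $k$ by one and go to Step 1.

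Iteration $k$ is *successful* if $d_k\ge\tau_k$. It follows from (4) that
$$
\chi_F(x_k)\le8d_k\ \text{ if $k$ is successful},\qquad\chi_F(x_k)<8\tau_k\ \text{ otherwise}.\tag{5}
$$

By (3), the class contains Goldstein's idealized method with the best dyadic radius. Condition (4) can also be met with finitely many evaluations. The next procedure does so by combining a search over dyadic radii [7], cutting planes in the space of steps [6], and bisection for a suitable subgradient [12,14].

**Algorithm 2.2** (Step calculation at $x$ with tolerance $\tau$)

> Perform Steps 0–2 for each $\rho\in\{R,R/2,\dots\}$ with $\rho\|p(x)\|>\tau$. Then return the step with the lowest value of $F$ among the recorded steps and the zero step.
>
> **Step 0: Initialization.** Set $E_0=B(0,\rho)$, $\hat G=\|p(x)\|$ and $i=0$.
>
> **Step 1: Choice of a cut.** Let $u_i$ be the centre of the ellipsoid $E_i$. If $\|u_i\|>\rho$, set $a_i=u_i$. Otherwise record $u_i$, find $a_i=p(x+tu_i)$ with $t\in[0,1]$ such that
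> $$a_i^Tu_i\ge F(x+u_i)-F(x)-\tau,\tag{6}$$
> and replace $\hat G$ by $\max[\hat G,\|a_i\|]$.
>
> **Step 2: Ellipsoid update.** If $a_i=0$, pass to the next radius. Otherwise let $E_{i+1}$ be the smallest ellipsoid containing $\{s\in E_i\mid a_i^T(s-u_i)\le0\}$. If $\operatorname{vol}E_{i+1}<(\tau/(\rho\hat G))^n\operatorname{vol}E_0$, pass to the next radius. If not, increase $i$ by one and go to Step 1.

To obtain (6), we try $t=0$ and $t=1$, and then bisect $[0,1]$. Whenever the midpoint of the current interval fails, we keep a half $[t_-,t_+]$ with $h(t_+)\ge h(t_-)$, where
$$
h(t)\stackrel{\rm def}{=}F(x+tu_i)-t\,[F(x+u_i)-F(x)].
$$
Such a half always exists because $h(0)=h(1)$. Each ellipsoid update takes $O(n^2)$ operations and multiplies the volume by at most $e^{-1/(2n+2)}$ [11]. Neither algorithm uses $L$, $\beta$ or a formula for $f$.

## 3. A generic gradient inequality

We work in a fixed o-minimal structure on the real field [8]. We assume that it is *polynomially bounded*, meaning that every definable function of one variable is $O(t^N)$ at infinity for some $N$. Semialgebraic sets form such a structure, and one may add restricted analytic functions and all real powers [17].

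A *definable family* is a collection of sets or maps that is jointly definable in the variables and in finitely many real parameters. A single definable function is an example. So are the functions $\sum_{i\le N}a_i|P_i(x)|^{1+\beta}$, with $N$ and $\beta$ fixed and $P_i$ polynomials of bounded degree. Our assumptions are as follows.

**AS.1** The function $f$ is locally Lipschitz on $\mathbb R^n$ and belongs to a definable family $\mathcal F$.

**AS.2** Inequality (1) holds for all $x,x'\in B(x_0,4R)$, with $L>0$ and $\beta\in[0,1]$.

Note that AS.1 implies AS.2 with $\beta=0$ and some $L$. The symbol $\kappa$ denotes a constant that depends only on $n$ and on the family in question, and may change between occurrences. We use the following standard facts, of which F.1–F.4 can be found in [8].

**F.1** Sets described by first-order formulas in definable data are definable. In particular, $\partial f$, $\omega_f$ and $\chi_f$ form definable families.

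**F.2** In a definable family, the subsets of $\mathbb R$ are unions of a bounded number of points and intervals. The functions of one variable are continuous and monotone between a bounded number of breakpoints. It follows that the measure of a subset of $\mathbb R$ is a definable function of the parameters.

**F.3** A definable family of nonempty sets has a definable selection.

**F.4** The boundary of a definable set is null. A definable map is $C^2$ in a neighbourhood of almost every point of its domain.

**F.5** If $f$ is definable and locally Lipschitz and $y(t)$ is an absolutely continuous curve, then, for almost every $t$, $(f\circ y)'(t)=g^Ty'(t)$ for *all* $g\in\partial f(y(t))$. This is [5, Theorem 5.8], which is based on [1].

We need two elementary consequences, of a kind familiar in tame geometry [19].

**Lemma 3.1** *Let $A\subset\mathbb R^d$ belong to a definable family and contain no cube of side $\nu'$. Then $\operatorname{vol}(A\cap Q)\le\kappa(\nu'/\nu)\operatorname{vol}Q$ for every cube $Q$ of side $\nu$.*

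**Lemma 3.2** *Let a map $h$ with domain $\Omega\subset[0,1]^d$ belong to a definable family, and suppose that $\|h\|\le M$. Let $\Theta\ge1$. Outside a subset of $\Omega$ of measure at most $\kappa/\Theta$, the map $h$ is locally $C^2$ and satisfies $\|Dh\|\le\Theta M$ and $\|D^2h\|\le\Theta^2M$.*

Following Yomdin's approach to quantitative Sard theorems [19], we study the function *values* at which progress can be slow. Let $\mathcal B=B(x_0,3R)$ and
$$
V_f(v,\tau)\stackrel{\rm def}{=}\{f_v(x)\mid x\in\mathcal B,\ \chi_{f_v}(x)\le\tau\},\qquad
\mathcal K_f(v)\stackrel{\rm def}{=}\sup_{\tau>0}\frac{|V_f(v,\tau)|}{\tau}.
$$

In the next two lemmas we normalize $x_0=0$ and $R=1$, and $\phi$ is a locally Lipschitz member of a definable family. For $m\ge1$, we call $(\phi,m)$ *admissible* if subgradients of $\phi$, taken at points of $B(0,4)$ at distance at most $1/m$, differ by at most $m$. The first of these lemmas is the core of the paper.

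**Lemma 3.3** *Let $(\phi,m)$ be admissible, $\tau>0$, $\Lambda>0$ and $\mu\in(0,1]$, and put $\ell=1+\max[0,\log_2(1/\tau)]$. Suppose that*
$$
A=\{v\in[0,1]^n\mid |V_\phi(v,\tau)|>\Lambda\}
$$
*has measure at least $\mu$. Then $\Lambda\le\kappa(\ell/\mu)^2m\tau$.*

*Proof* *Selection of slow points.* By F.2, each set $V_\phi(v,\tau)$ has at most $N$ components, where $N$ depends only on the family. For $v\in A$, it therefore contains a closed interval of length $H=\Lambda/N$. By F.3 there are definable maps $b(v)$ and $x(\theta)\in\mathcal B$, with $\theta=(v,u)\in\Omega=A\times[0,1]$, such that
$$
\chi_{\phi_v}(x(\theta))\le\tau,\qquad\phi(x(\theta))-v^Tx(\theta)=b(v)+uH.\tag{7}
$$
Put $\gamma=\max[1,m\tau]$ and $\rho_0=\tau/\gamma=\min[\tau,1/m]$. Let $\mathcal R$ be the set of radii $2^j\rho_0\le1/m$ with $j\ge0$. It has at most $\ell$ elements.

Fix $\rho\in\mathcal R$. By (7), Carathéodory's theorem and F.3, we can choose convex weights $w_i$, vectors $z_i\in B(0,\rho)$ and subgradients $g_i\in\partial\phi(x+z_i)$, for $i=0,\dots,n$, all definable in $\theta$, such that
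$$
q\stackrel{\rm def}{=}\sum_iw_ig_i=v+p,\qquad\|p\|\le\tau/\rho\le\gamma.
$$
By admissibility, any two subgradients of $\phi$ on $B(x,\rho)$ differ by at most $2m$. All of them thus have norm at most $\|q\|+2m\le\kappa m\gamma$. Hence the increments $\Delta_i=\phi(x+z_i)-\phi(x)$ satisfy $|\Delta_i|\le\kappa m\gamma\rho$.

These maps belong to fixed definable families, with $\tau$, $\Lambda$ and $\rho$ as additional parameters. Apply Lemma 3.2 to $x$ and, for each $\rho\in\mathcal R$, to $w_i$, $z_i$, $g_i$, $\Delta_i$ and $p$. Take $\Theta=\kappa\ell/\mu$, with $\kappa$ so large that the exceptional sets have total measure below $\mu$. We obtain an interior point $\theta$ of $\Omega$ at which all the derivative bounds hold, and near which all these maps and $\phi\circ x$ are $C^2$. Write $J=Dx$, an $n\times(n+1)$ matrix. At $\theta$ we have $\|J\|\le3\Theta$.

*First derivatives.* Apply F.5 along coordinate lines to $\phi\circ(x+z_i)=\phi\circ x+\Delta_i$. By continuity,
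$$
\nabla(\phi\circ x)+\nabla\Delta_i=(J+Dz_i)^Tg_i
$$
throughout a neighbourhood of $\theta$. Averaging with the weights $w_i$ gives
$$
\nabla(\phi\circ x)=J^Tq+r,\qquad r\stackrel{\rm def}{=}\sum_iw_i\,(Dz_i^Tg_i-\nabla\Delta_i).\tag{8}
$$
The derivative bounds and the product rule show that, at $\theta$,
$$
\|r\|\le\kappa\Theta m\gamma\rho,\qquad\|Dr\|\le\kappa\Theta^2m\gamma\rho,\qquad\|Dp\|\le\Theta\tau/\rho.\tag{9}
$$
The vector $\alpha=\nabla(\phi\circ x)-J^Tv$ does not depend on $\rho$, and it equals $J^Tp+r$ for each $\rho$. Let $e$ be the last coordinate vector of $\mathbb R^{n+1}$. Differentiating (7) with respect to $u$ gives
$$
H=\alpha^Te=\sum_\zeta(\alpha^T\zeta)(e^T\zeta),\tag{10}
$$
where $\zeta$ runs over an orthonormal basis of eigenvectors of $J^TJ$.

Fix one such $\zeta$, and put
$$
t=\frac{\|J\zeta\|}{3\Theta}\in[0,1],\qquad E(\rho)=\frac{\tau t}{\rho}+m\gamma\rho.
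$$
From $\alpha=J^Tp+r$ and (9),
$$
|\alpha^T\zeta|\le\kappa\Theta E(\rho)\qquad\text{for all }\rho\in\mathcal R.\tag{11}
$$

*Second derivatives.* We next show that
$$
t\,|e^T\zeta|\le\kappa\Theta E(\rho)\qquad\text{for all }\rho\in\mathcal R.\tag{12}
$$
This is immediate if $\Theta\tau/\rho>1/2$. Otherwise write $Dq=[I\ \ 0]+Dp=[P\ \ y]$, where $\|P^{-1}\|\le2$ and $\|y\|\le\Theta\tau/\rho$. The vector $\xi=(-P^{-1}y,1)$ then satisfies
$$
Dq\,\xi=0,\qquad\|\xi-e\|\le2\Theta\tau/\rho\le1.
$$
Differentiating (8) yields
$$
\nabla^2(\phi\circ x)-\sum_{j=1}^nq_j\nabla^2x_j=J^TDq+Dr.
$$
The left-hand side is symmetric, and hence so is the right-hand side. Applying it and its transpose to $\xi$, we find that
$$
Dq^TJ\xi=(Dr-Dr^T)\xi.
$$
The first $n$ components of the left-hand side form $P^TJ\xi$, so that $\|J\xi\|\le8\|Dr\|$. The images under $J$ of our basis vectors are mutually orthogonal, whence $\|J\zeta\|\,|\xi^T\zeta|\le\|J\xi\|$. Therefore
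$$
t\,|e^T\zeta|\le t\|\xi-e\|+\frac{\|J\xi\|}{3\Theta}\le\frac{2\Theta\tau t}{\rho}+\kappa\Theta m\gamma\rho,
$$
which proves (12).

*Choice of the radius.* If $t\le m\rho_0$, then $E(\rho_0)\le2m\tau$. By (11), the term of (10) associated with $\zeta$ is then at most $\kappa\Theta m\tau$.

If $t>m\rho_0$, then $m\rho_0<1$, so that $\rho_0=\tau$ and $\gamma=1$. The number $\bar\rho=\sqrt{\tau t/m}$ lies in $[\rho_0,1/m]$, and so some $\rho\in\mathcal R$ lies in $[\bar\rho/2,\bar\rho]$. For this radius, $E(\rho)\le3\sqrt{m\tau t}$. Multiplying (11) and (12), we get
$$
|\alpha^T\zeta|\,|e^T\zeta|\le\kappa\Theta^2E(\rho)^2/t\le\kappa\Theta^2m\tau.
$$
Summing over $\zeta$ in (10) gives $H\le\kappa\Theta^2m\tau$, as required. ∎

Polynomial boundedness now allows us to remove the logarithms.

**Lemma 3.4** *There is a constant $\kappa_0\ge1$, depending only on the family, with the following property. For every admissible $(\phi,m)$ and every $\tau_*>0$, some $v\in[0,1]^n$ satisfies $|V_\phi(v,\tau)|\le\kappa_0m\tau$ for all $\tau\ge\tau_*$.*

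*Proof* For $T\ge2$, define
$$
\Psi(T)=\sup_{\substack{(\phi,m)\text{ admissible}\\ m\le T}}\ \inf_{v\in[0,1]^n}\ \sup_{\tau\ge1/T}\frac{|V_\phi(v,\tau)|}{m\tau},
$$
an empty supremum being zero. We first bound $\Psi$ by a power of $\log T$.

Subdividing a segment shows that any two subgradients of $\phi$ on $B(0,4)$ differ by at most $9m^2$. If $\tau\ge m^2$ and $V_\phi(v,\tau)$ is not empty, then $\omega_{\phi_v}(x,1)\le\tau$ for some $x\in\mathcal B$. All subgradients of $\phi_v$ on $\mathcal B$ then have norm at most $10\tau$, and $|V_\phi(v,\tau)|\le60\tau$.

It remains to consider $\tau\in[1/T,T^2]$. Since $V_\phi(v,\tau)$ increases with $\tau$, we lose only a factor two by restricting to $O(\log T)$ values of the form $2^j/T$. Apply Lemma 3.3 to each of them, with $\mu$ a sufficiently small multiple of $1/\log T$. Some $v$ avoids all the exceptional sets, and hence
$$
\Psi(T)\le\kappa\log^4T.
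$$

By F.1 and F.2, $\Psi$ is definable. If it were unbounded, $y\mapsto\inf\{T\mid\Psi(T)\ge y\}$ would be a definable function growing at least like $\exp((y/\kappa)^{1/4})$. This contradicts polynomial boundedness. We may thus take $\kappa_0=1+\sup\Psi$ and $T=\max[2,m,1/\tau_*]$. ∎

We can now state the gradient inequality and the tail bound on its constant.

**Theorem 3.5** *Suppose that AS.1 and AS.2 hold. There are constants $\kappa_0,\kappa_1,\kappa_2$, depending only on $n$ and $\mathcal F$, such that the following hold.*

(i) *For every cube $Q$ of side $\nu$ and every $\lambda\ge\kappa_0$,*
$$
\frac{\operatorname{vol}\{v\in Q\mid\mathcal K_f(v)>\lambda\}}{\operatorname{vol}Q}\le\kappa_1\frac{LR^\beta}{\nu\,\lambda^{1+\beta}}.\tag{13}
$$
*In particular, $\mathcal K_f(v)$ is finite for almost every $v$.*

(ii) *If $\mathcal K_f(v)$ is finite, there is a set $\mathcal T_v$ of at most $\kappa_2$ real numbers such that*
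$$
\operatorname{dist}(f_v(x),\mathcal T_v)\le\mathcal K_f(v)\,\chi_{f_v}(x)\qquad\text{for all }x\in\mathcal B.\tag{14}
$$

*Proof* (i) The functions
$$
\phi(y)=\frac{f(x_0+Ry)-R\,\bar v^Ty}{\nu'R},
$$
with $f\in\mathcal F$ and parameters $x_0,R,\bar v,\nu'$, form a definable family. Let $\kappa_0$ be its constant in Lemma 3.4, and put $m=\lambda/\kappa_0$ and $\nu'=LR^\beta/m^{1+\beta}$. By AS.2, $(\phi,m)$ is admissible for every $\bar v$.

Tilting $\phi$ by $w$ corresponds to tilting $f$ by $\bar v+\nu'w$, and both $\chi$ and differences of values are divided by $\nu'R$. Lemma 3.4 therefore shows that, for every $\tau_*>0$, the definable set
$$
\{v\mid |V_f(v,\tau)|>\lambda\tau\text{ for some }\tau\ge\tau_*\}
$$
contains no cube of side $\nu'$. By Lemma 3.1, it occupies a proportion at most $\kappa\nu'/\nu$ of $Q$. As $\tau_*$ decreases to zero, these sets increase to $\{v\mid\mathcal K_f(v)>\lambda\}$, and (13) follows.

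(ii) On the compact interval $f_v(\mathcal B)$, let
$$
\psi(t)=\inf\{\chi_{f_v}(x)\mid x\in\mathcal B,\ f_v(x)=t\}.
$$
Let $\mathcal T_v$ consist of the endpoints of this interval and the breakpoints of $\psi$ given by F.2. Suppose that $t=f_v(x)\notin\mathcal T_v$. By monotonicity, $\psi\le\psi(t)\le\chi_{f_v}(x)$ on an open interval joining $t$ to a point of $\mathcal T_v$. That interval lies in $V_f(v,\tau)$ for every $\tau>\chi_{f_v}(x)$, so its length is at most $\mathcal K_f(v)\chi_{f_v}(x)$. ∎

Inequality (14) is a global counterpart of the local gradient inequality of [7]. To deduce convergence of the iterates, we also need a Morse-type property, proved by the usual envelope argument.

**Lemma 3.6** *Under AS.1, for almost every $v$, distinct critical points of $f_v$ have distinct values.*

*Proof* Otherwise F.3 and F.4 provide an open set of tilts and two $C^1$ maps $x(v)\ne x'(v)$ on it, both critical for $f_v$, with $f_v(x(v))=f_v(x'(v))$. Since $v\in\partial f(x(v))$, F.5 shows that the gradient of $v\mapsto f_v(x(v))$ is $-x(v)$ almost everywhere. The same holds for $x'$. Hence $x(v)=x'(v)$ almost everywhere, a contradiction. ∎

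## 4. Convergence and worst-case evaluation complexity analysis

We begin with the correctness and cost of the step calculation.

**Lemma 4.1** *Suppose that $F$ satisfies AS.1 and that its subgradients on $B(x,R)$ have norm at most $G$. Then Algorithm 2.2 returns a step satisfying (4), with $x_k=x$ and $\tau_k=\tau$, after at most $\kappa\log^3(2+GR/\tau)$ evaluations.*

*Proof* Consider one bisection. Let $U$ be the set of $t\in[0,1]$ for which every element of $\partial F(x+tu_i)$ satisfies (6). By F.2, it has at most $N$ components, with $N$ depending only on the family. By F.5, $h'<-\tau$ almost everywhere outside $U$. Moreover, $h'\le2GR$ almost everywhere.

After $j$ halvings, the current interval $I$ has length $2^{-j}$, its endpoints lie outside $U$, and $\int_Ih'\ge0$. Hence $|I\cap U|\ge\vartheta2^{-j}$, where $\vartheta=\tau/(2GR+\tau)$. Every component of $U$ that meets $I$ is contained in $I$, so one of them has length in $[\vartheta2^{-j}/N,2^{-j}]$. A given component can have this property for at most $1+\log_2(N/\vartheta)$ values of $j$. The bisection therefore ends within $\kappa\log(2+GR/\tau)$ evaluations. The number of radii and the number of ellipsoid updates per radius obey bounds of the same form, which gives the stated cost.

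By (3), it remains to show that the returned step decreases $F$ by at least $\rho\,\omega_F(x,\rho)-3\tau$ for every dyadic $\rho$. The zero step does so if $\rho\|p(x)\|\le\tau$ or if $\omega_F(x,\rho)=0$. The latter covers the case where some $a_i$ vanishes.

Otherwise let $s_*$ be the Goldstein step, and let $\eta=\tau/(\rho\hat G)<1$, with the final value of $\hat G$. The set $(1-\eta)s_*+\eta E_0\subset E_0$ has a larger volume than the last ellipsoid. One of its points $s$ was therefore cut off, that is, $a_i^T(s-u_i)>0$ for some $i$. Cuts with $\|u_i\|>\rho$ remove no point of $E_0$, so $u_i$ was recorded and $a_i\in\partial_\rho F(x)$. By (6) and (2),
$$
F(x+u_i)-F(x)\le\tau+a_i^Ts\le\tau+a_i^Ts_*+2\eta\rho\hat G\le3\tau-\rho\,\omega_F(x,\rho).\qquad∎
$$

The gradient inequality limits the number of iterations that produce a decrease of any given size.

**Lemma 4.2** *Suppose that AS.1 holds, that $\mathcal K_f(v)$ is finite, and that the iterates of Algorithm 2.1 applied to $F=f_v$ lie in $\mathcal B$. For every $d>0$, at most $\kappa_2(32\mathcal K_f(v)+1)$ successful iterations have $d_k\in[d,2d)$.*

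*Proof* By (5) and (14), the values $F(x_k)$ at these iterations lie within $16\mathcal K_f(v)d$ of $\mathcal T_v$. Since the method is monotone, they are at least $d$ apart. ∎

Our first main result on the algorithm is its global linear convergence.

**Theorem 4.3** *Suppose that AS.1 holds. There is a null set $\mathcal Z\subset\mathbb R^n$ with the following property. Let $v\notin\mathcal Z$, and let $x_0$ be any point for which $\{x\mid f_v(x)\le f_v(x_0)\}$ is bounded. Apply Algorithm 2.1 to $F=f_v$, with $\epsilon=0$ and any $R,\tau_0>0$. Then either it stops at a critical point of $f_v$, or there are a critical point $x_*$ and constants $C>0$ and $\varrho\in(0,1)$ such that*
$$
f_v(x_k)-f_v(x_*)+\|x_k-x_*\|\le C\varrho^k\qquad\text{for all }k.
$$
*If Algorithm 2.2 computes the steps, this error falls below $\eta$ within $O(|\log\eta|^4)$ evaluations.*

*Proof* Apply Theorem 3.5 with $\beta=0$, with centre $0$ and with each radius $j=1,2,\dots$. Let $\mathcal Z$ be the union of the resulting null sets and that of Lemma 3.6.

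Choose $j\ge R$ such that $B(0,3j)$ contains the level set. Replacing $R$ by $j$ multiplies $\chi_F$ by at most $j/R$. Hence there are a finite set $\mathcal T$ and a constant $\mathcal K\ge1$ such that $\operatorname{dist}(F(x),\mathcal T)\le\mathcal K\chi_F(x)$ on the level set.

With $\epsilon=0$, the algorithm can only stop if $p(x_k)=0$. Suppose that it does not stop, and let $F_\infty=\lim F(x_k)$. We have
$$
\chi_F(x_k)\le8\,(F(x_k)-F_\infty).\tag{15}
$$
Indeed, if some iteration of index at least $k$ is successful, we apply (5) to the first one. If none is, the tolerances tend to zero and (5) gives $\chi_F(x_k)=0$.

It follows that $F_\infty\in\mathcal T$, and that $F(x_k)-F_\infty\le\mathcal K\chi_F(x_k)$ for all large $k$. For such $k$, a successful iteration multiplies the gap $F(x_k)-F_\infty$ by at most $1-1/(8\mathcal K)$. At an unsuccessful iteration, the gap is at most $8\mathcal K\tau_k$, and $\tau_k$ is then halved. At least half of the first $k$ iterations are of the same type and the gap never increases, so the gap decays geometrically.

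We next observe that if $y_j\to y$ and $\chi_F(y_j)\to0$, then $y$ is critical. Otherwise, upper semicontinuity of $\partial F$ and convexity of $\partial F(y)$ give $\rho\in(0,R]$ with $\omega_F(y,2\rho)>0$. Then $\chi_F(y_j)\ge\rho\,\omega_F(y,2\rho)$ for large $j$, which is impossible.

Every limit point of $\{x_k\}$ is thus critical with value $F_\infty$. By Lemma 3.6 there is only one such point $x_*$, and $x_k\to x_*$. For the same reasons, the definable function
$$
b(t)=\min\Big[1,\ \inf\{\chi_F(x)+|F(x)-F_\infty|\ \mid\ F(x)\le F(x_0),\ \|x-x_*\|\ge t\}\Big]
$$
is positive for $t>0$. Polynomial boundedness gives $b(t)\ge t^N$ for some $N$ and all small $t$. Together with (15), this yields $\|x_k-x_*\|^N\le9(F(x_k)-F_\infty)$ for large $k$.

Finally, $\tau_k\ge2^{-k}\tau_0$, so iteration $k$ costs $O(k^3)$ evaluations by Lemma 4.1. ∎

We now return to the untilted function. We add a small quadratic term, as is customary when seeking small gradients [18], and obtain the tilt by moving its centre. The radius $R$ must satisfy one further condition.

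**AS.3** $f(x)\ge f(x_0)-\epsilon R/4$ whenever $\|x-x_0\|>R$.

This holds if $B(x_0,R)$ contains the level set of $f$ at $x_0$. It also holds if $f\ge f_{\rm low}$ and $R\ge4(f(x_0)-f_{\rm low})/\epsilon$. For $z$ in the cube $Z=[0,n^{-1/2}]^n$, we set
$$
F(x)=f(x)+\frac\sigma2\|x-c\|^2,\qquad\sigma=\frac{\epsilon}{4R},\qquad c=x_0+Rz,\qquad\tau_0=\epsilon R.\tag{16}
$$
We also define
$$
M=1+\frac{LR^\beta}{\epsilon},\qquad
\delta_\beta=\begin{cases}R(8M)^{-1/\beta}&\text{if }\beta>0,\\0&\text{if }\beta=0,\end{cases}\qquad
\delta_*=\max[\delta,\delta_\beta].
$$

**Theorem 4.4** *Suppose that AS.1–AS.3 hold, that $\epsilon>0$ and that $\delta_*>0$. Put $\ell=\log(2MR/\delta_*)$. For every $z\in Z$, any point $x_\epsilon$ returned by Algorithm 2.1 with the data (16) satisfies*
$$
\omega_f(x_\epsilon,\delta)\le\epsilon,
$$
*and it satisfies $\|g(x_\epsilon)\|\le\epsilon$ if $\delta=0$. If $z$ is uniformly distributed in $Z$ and $\mu\in(0,1)$, then, with probability at least $1-\mu$, the algorithm stops after at most*
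$$
\kappa\left(\frac M\mu\right)^{1/(1+\beta)}\ell\tag{17}
$$
*iterations. If Algorithm 2.2 computes the steps, it then uses at most*
$$
\kappa\left(\frac M\mu\right)^{1/(1+\beta)}\ell^4\tag{18}
$$
*evaluations. The constant $\kappa$ depends only on $n$ and $\mathcal F$.*

*Proof* If $\|x-c\|>2R$, then $\|x-x_0\|>R$, and AS.3 gives
$$
F(x)-F(x_0)\ge-\tfrac14\epsilon R+\tfrac32\sigma R^2>0.
$$
The iterates and a global minimizer of $F$ therefore lie in $B(c,2R)\subset\mathcal B$.

If the algorithm stops in Step 1, then $\|g(x_k)\|\le\epsilon/2+2\sigma R=\epsilon$. If it stops in Step 4, then $\delta>0$ and, by (5), $\delta\,\omega_F(x_k,\delta)<8\tau_k\le\delta\epsilon/4$. Hence $\omega_f(x_k,\delta)\le\epsilon/4+3\sigma R=\epsilon$.

Up to an additive constant, $F=\phi_v$, where $\phi(x)=f(x)+\frac\sigma2\|x-x_0\|^2$ and $v=\epsilon z/4$. The functions $\phi$ form a definable family, and $\phi$ satisfies AS.2 with the constant $L'=2M\epsilon R^{-\beta}$. The tilt $v$ is uniform in a cube of side $\epsilon/(4\sqrt n)$. By (13), with probability at least $1-\mu$,
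$$
\mathcal K_\phi(v)\le\kappa(M/\mu)^{1/(1+\beta)}.\tag{19}
$$

We now bound the tolerances from below. Suppose that $\beta>0$ and $\|p(x_k)\|>\epsilon/2$. Since $L'\delta_\beta^\beta=\epsilon/4$, we have $\omega_F(x_k,\delta_\beta)\ge\epsilon/4$, and so $\chi_F(x_k)\ge\epsilon\delta_\beta/4$. The last inequality is trivial for $\beta=0$. By (5) and the test in Step 4, the tolerance is halved only if $32\tau_k>\epsilon\delta_*$. Thus $\tau_k\ge\epsilon\delta_*/64$ throughout, and there are at most $\kappa\ell$ unsuccessful iterations.

Because $F$ has a critical point in $\mathcal B$, its subgradients on $B(x_0,4R)$ have norm at most $G=16M\epsilon$. The decrease at a successful iteration therefore lies in $[\epsilon\delta_*/64,\,6GR]$. This range is covered by $\kappa\ell$ intervals of the form $[d,2d)$. Lemma 4.2 and (19) now give (17), and Lemma 4.1 gives (18). ∎

Randomization can be avoided at the price of a constant factor.

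**Corollary 4.5** *Under the assumptions of Theorem 4.4, a deterministic algorithm that does not know $\mathcal F$, $L$ or $\beta$ returns such a point $x_\epsilon$ within $\kappa M^{1/(1+\beta)}\ell^4$ evaluations. In particular, the following hold for a fixed $f$ satisfying AS.1, as $\epsilon\to0$.*

(i) *If $B(x_0,R)$ contains the level set of $f$ at $x_0$ and AS.2 holds with $\beta>0$, it achieves $\|\nabla f(x_\epsilon)\|\le\epsilon$ in $O(\epsilon^{-1/(1+\beta)}|\log\epsilon|^4)$ evaluations.*

(ii) *If $f$ has a known lower bound and (1) holds on $\mathbb R^n$ with $\beta>0$, it achieves the same in $O(\epsilon^{-1}|\log\epsilon|^4)$ evaluations.*

(iii) *If $B(x_0,R)$ contains the level set of $f$ at $x_0$, there is an exponent $N$, depending on $f$, $x_0$ and $R$, such that the choice $\delta=\epsilon^N$ gives $x_\epsilon$ within distance $\epsilon$ of a point $y$ with $\operatorname{dist}(0,\partial f(y))\le2\epsilon$. This takes $O(\epsilon^{-1}|\log\epsilon|^4)$ evaluations.*

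*Proof* Fix a dense sequence $z_1,z_2,\dots$ in $Z$. Interleave the corresponding runs, giving the $j$th a share $2^{-j}$ of the evaluations, and stop when one of them stops. The set of $z$ satisfying (19) with $\mu=1/2$ belongs to a definable family and fills at least half of $Z$. By Lemma 3.1, it contains a cube of side $1/\kappa$. It thus contains some $z_j$ whose index is bounded in terms of $n$ and $\mathcal F$. This proves the first claim.

Statement (i) follows with $\delta=0$. For (ii), take $\delta=0$, a lower bound $f_{\rm low}<f(x_0)$ and $R=4(f(x_0)-f_{\rm low})/\epsilon$, so that $M=O(\epsilon^{-(1+\beta)})$.

For (iii), consider those $\delta\in[0,R]$ with the following property: for all $x\in\mathcal B$ and $g\in\partial_\delta f(x)$, there are $y\in B(x,\epsilon)$ and $g'\in\partial f(y)$ with $\|g-g'\|\le\epsilon$. Let $\bar\delta(\epsilon)$ be their supremum. If it were zero, we could find violating triples $(x_j,g_j,\delta_j)$ converging to some $(y,g',0)$. Upper semicontinuity and convexity would give $g'\in\partial f(y)$, a contradiction. The function $\bar\delta$ is thus positive and definable, so $\bar\delta(\epsilon)>\epsilon^N$ for some $N$ and all small $\epsilon$. It remains to apply the first claim with $\beta=0$. ∎

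## 5. Examples of sharpness

We show that the exponents in (13) and (17) cannot be improved, and that definability alone does not give regularization methods the same complexity.

*Construction of a curved valley.* For $\beta\in[0,1]$ and $x\in\mathbb R^2$, let
$$
f(x)=\frac{|h(x)|^{1+\beta}}{1+\beta},\qquad h(x)=\tfrac12(\|x\|^2-1).\tag{20}
$$
This function satisfies AS.1, and it satisfies (1) on bounded sets. Off the unit circle, $\nabla f(x)=\operatorname{sgn}(h(x))|h(x)|^\beta x$.

Let $\rho\in(0,1]$, and let $x$ be within $\rho/2$ of a point $\bar x$ of the unit circle. Let $u_1$ and $u_2$ be the unit vectors at angles $\pm\rho/4$ from $\bar x$. The four points $(1\pm\rho/4)u_i$ lie in $B(x,\rho)$. Their gradients are positive and negative multiples of $u_1$ and $u_2$, of norm at least $\frac34(\rho/8)^\beta\ge\rho^\beta/11$. The rectangle with vertices $\pm u_1,\pm u_2$ contains the disc of radius $\sin(\rho/4)\ge\rho/5$ about the origin. Hence
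$$
\partial_\rho f(x)\supset B(0,\rho^{1+\beta}/55).\tag{21}
$$

*Sharpness of the tail bound.* Take $x_0=0$ and $R=1$. For $0<\|v\|\le1/55$, put $\rho_v=(55\|v\|)^{1/(1+\beta)}$. On the unit circle, $\omega_{f_v}(x,\rho)\le\|v\|$ for all $\rho$, and (21) shows that it vanishes for $\rho\ge\rho_v$. Thus $\chi_{f_v}\le\|v\|\rho_v$ on the circle, where $f_v$ takes every value in $[-\|v\|,\|v\|]$. We conclude that $\mathcal K_f(v)\ge2/\rho_v$.

For $Q=[0,\nu]^2$ with $\nu$ small and $\lambda=(110\nu)^{-1/(1+\beta)}$, the left-hand side of (13) therefore equals one. Letting $\nu\to0$ shows that the power $1+\beta$ cannot be replaced by a larger one.

*Sharpness of the iteration bound.* Let $\beta>0$, $x_0=(2,0)$, $R=4$ and $\delta=0$, so that AS.1–AS.3 hold. For any $z\in Z$, (16) gives $\sigma=\epsilon/16$ and $2\le\|c\|\le6$. Let $\epsilon$ be small, put $\rho_\epsilon=(55\epsilon)^{1/(1+\beta)}$, and consider the circle
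$$
\Gamma=\{x\mid h(x)=(2\epsilon)^{1/\beta}\}.
$$
It lies within $\rho_\epsilon/2$ of the unit circle. On $\Gamma$ we have $\epsilon<\|\nabla F\|\le5\epsilon$, so the algorithm cannot stop there.

Let $x\in\Gamma$. By (21), for each unit vector $u$, some $y\in B(x,\rho_\epsilon)$ satisfies $\nabla f(y)^Tu\ge\epsilon$. Since $\sigma\|y-c\|\le\epsilon$, it also satisfies $\nabla F(y)^Tu\ge0$. Hence $0\in\partial_{\rho_\epsilon}F(x)$, and $\chi_F(x)\le5\epsilon\rho_\epsilon$.

Now $\chi_F(x_0)\le F(x_0)$ because $F\ge0$, while $F=O(\epsilon)$ on $\Gamma$. A first step to the maximizer of $F$ on $\Gamma$ thus satisfies (4) and is successful. After that, steps along $\Gamma$ with $d_k=5\epsilon\rho_\epsilon$ satisfy (4), and they are accepted once $\tau_k$ is small enough. The values of $F$ on $\Gamma$ fill an interval of length at least $2\sigma\|c\|\ge\epsilon/4$. We have proved the following.

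**Corollary 5.1** *For $\beta\in(0,1]$, all small $\epsilon$ and every $z\in Z$, Algorithm 2.1 applied to (20) with the above data has a run of at least $\lfloor(55\epsilon)^{-1/(1+\beta)}/20\rfloor$ iterations.*

*A slow run of a regularization method.* Consider the method of [2] with linear models. Its step minimizes $\nabla f^Ts+\sigma_k\|s\|^r/r$. If the ratio of actual to model decrease lies in $[\eta_1,\eta_2)$, the step is accepted and any $\sigma_{k+1}\in[\sigma_k,\gamma_2\sigma_k]$ is allowed, where $\gamma_2>1$.

**Proposition 5.2** *Let $\beta\in(0,1]$, $r>1+\beta$, $0<\eta_1<\eta_2<1$, and let $q\ge2$ be an integer. There is a convex, coercive, definable function on $\mathbb R^2$ satisfying (1) globally, on which this method has a run that needs $\Omega(\epsilon^{-1/\beta+1/q})$ iterations to reach a gradient of norm at most $\epsilon$.*

*Proof* Let $f(x,y)=\psi(x)+|y|^{1+\beta}/(1+\beta)$, where $\psi'(x)=\operatorname{sgn}(x)\min[|x|,1]^q$. Choose $m>0$ such that
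$$
\bar\eta\stackrel{\rm def}{=}\frac{r}{(r-1)(1+m^2)}\in(\eta_1,\eta_2),
$$
and put $a=q/\beta$ and $b=m^{1/\beta-1}$. For a small $x_0>0$, define positive $x_k$ and $y_k$ of alternating sign by
$$
\Delta_k\stackrel{\rm def}{=}x_k-x_{k+1}=b\,(x_k^a+x_{k+1}^a),\qquad y_k=(-1)^km^{1/\beta}x_k^a.
$$
By the implicit function theorem, $x_{k+1}=t(x_k)x_k$, where $t(x)$ is a smooth function of $x^{a-1}$ with $t(0)=1$.

The gradient at $(x_k,y_k)$ is $x_k^q(1,(-1)^km)$, and the step is $-\Delta_k(1,(-1)^km)$. This step minimizes the model when $\sigma_k$ is a suitable fixed multiple of
$$
x_k^{a(1+\beta-r)}\,(1+t(x_k)^a)^{1-r}.
$$
The derivative of the logarithm of this expression with respect to $\log x_k$ tends to $a(1+\beta-r)<0$ as $x_k\to0$. Hence $\sigma_{k+1}\in[\sigma_k,\gamma_2\sigma_k]$ if $x_0$ is small.

The model decrease is $(1-1/r)(1+m^2)x_k^q\Delta_k$, and the actual decrease is $(1+O(x_k^{a-1}))x_k^q\Delta_k$. Their ratio is close to $\bar\eta$, so the method can generate this sequence. Finally, $x_{k+1}^{1-a}-x_k^{1-a}$ is bounded. The inequality $x_k^q\le\epsilon$ therefore requires $k=\Omega(\epsilon^{-(a-1)/q})$. ∎

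## 6. Discussion

Table 1 collects the exponents of $1/\epsilon$, ignoring logarithms. The first two become unbounded in the nonsmooth limit, and the last two do not. On the definable problems considered here, a loss of smoothness therefore costs little, provided each step takes account of the gradients in a neighbourhood of the iterate.

Table 1. Exponents in the evaluation complexity for $\beta\in(0,1]$.

| Method | Problems | Exponent |
|---|---|---|
| Regularization, $r>1+\beta$ [2] | bounded below | $1+1/\beta$ |
| Regularization, as in Proposition 5.2 | definable, bounded level set | no uniform exponent below $1/\beta$ |
| Corollary 4.5(ii) | definable, known lower bound | at most $1$ |
| Corollary 4.5(i) | definable, level set in a known ball | at most $1/(1+\beta)$ |

The bounds (17) and (18) are not merely asymptotic. They hold uniformly over a definable family, however degenerate its members are. The constant $\kappa$ is not explicit, however, and may grow quickly with $n$ and with the complexity of the family. In this respect the local rates of [7], which do not depend on the dimension, are stronger.

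Our sharpness results concern inequality (13) and the class of methods defined by (4). They are not lower bounds for arbitrary algorithms, and a method that reconstructs $f$ from its values may need fewer evaluations. We have also made no attempt to minimize the power of the logarithm.

Polynomial boundedness was used only in Lemma 3.4, for the rate of the iterates in Theorem 4.3, and in Corollary 4.5(iii). Lemma 3.3 holds in every o-minimal structure. Finally, the iteration bounds use nothing about the steps beyond (4). It would be interesting to know whether cheaper procedures, such as gradient sampling or quasi-Newton updates, meet a condition of this kind often enough to inherit them.

## Appendix

*Proof of Lemma 3.1* Let $e_1,\dots,e_d$ be the coordinate vectors. Put $A_0=A\cap Q$ and
$$
A_i=\{x\mid x+[0,\nu']e_i\subset A_{i-1}\},\qquad i=1,\dots,d.
$$
These sets belong to definable families. By F.2, every line parallel to $e_i$ meets $A_{i-1}$ in at most $N$ components. Passing to $A_i$ removes a length of at most $\nu'$ from each component, so Fubini's theorem gives
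$$
\operatorname{vol}A_{i-1}-\operatorname{vol}A_i\le N\nu'\nu^{d-1}.
$$
Since $A$ contains no cube of side $\nu'$, the set $A_d$ is empty. Hence $\operatorname{vol}A_0\le dN\nu'\nu^{d-1}$. ∎

*Proof of Lemma 3.2* We may assume that $M>0$. Extend $h$ by zero to $[0,1]^d$. By F.4, almost every point of $\Omega$ is an interior point near which $h$ is $C^2$. By F.2, each component $h_j$ has at most $N$ monotone pieces on every line parallel to an axis. Therefore
$$
\int_{[0,1]^d}|\partial_ih_j|\le2NM.
$$
Markov's inequality gives $\|Dh\|\le\Theta M$ outside a set of measure $\kappa/\Theta$.

Now restrict $Dh$ to the set on which $h$ is locally $C^2$ and this bound holds. The restriction belongs to a definable family, with $\Theta M$ as an additional parameter, and is bounded by $\Theta M$. The same argument gives $\|D^2h\|\le\Theta^2M$ outside a further set of measure $\kappa/\Theta$. ∎
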